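# Between online and offline: Distributing points on the 2-sphere with a bounded number of moves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points are added one at a time to the unit sphere in $\mathbb R^3$, and at most $k$ earlier points may be moved at each step. Let $\varphi_k$ be the best ratio, as the number of points tends to infinity, between their minimum distance and the offline Tammes optimum. For all sufficiently large $k$ we prove
$$\varphi_k\le\Big((k+2)\ln\frac{k+2}{k+1}\Big)^{-1/2},$$
with equality if and only if $k+1$ and $k+2$ are both of the form $x^2+xy+y^2$ with integers $x,y$. This determines the optimal ratio exactly for infinitely many $k$. An explicit algorithm, valid for every $k\ge1$, shows that $\varphi_k=1-\frac1{4k}+O(k^{-2})$ in general. The threshold on $k$ is not explicit.

**Keywords:** online distribution; sphere; Tammes problem; recourse; circle packing

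**Mathematics Subject Classification:** 52C15, 52C17, 68W27, 90C26

## 1. Introduction

Well-separated points on a sphere serve as sampling sites and as training points, and the number of points needed is often unknown in advance. When one more point is requested, we may recompute the whole configuration, or keep every old point and accept a worse separation. Wang and Cen [1] studied the second option and asked how close it can come to the offline optimum. This paper considers the range between the two options: what is the best ratio if a bounded number of points may be moved at each step?

### 1.1. Background and classical problems

Let $T_n(X)$ be the minimum distance in a set $X$ of $n$ points on the unit sphere $S^2\subset\mathbb R^3$. The Tammes problem [2] is
$$(\mathrm T_n)\qquad \max\ T_n(X)\quad\text{s.t.}\quad X\subset S^2,\ |X|=n .$$
By [3, 4], its optimal value satisfies
$$v(\mathrm T_n)^2=(1+o(1))\frac{8\pi}{\sqrt3\,n}.\tag{1.1}$$

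A *scheme with recourse $k$* is a sequence of sets $X_n\subset S^2$ with $|X_n|=n$ and $|X_n\setminus X_{n+1}|\le k$. Define
$$\varphi_k=\sup\ \liminf_{n\to\infty}\frac{T_n(X_n)}{v(\mathrm T_n)},$$
where the supremum is over all such schemes. Irrevocable placement is the case $k=0$.

### 1.2. Related work

For irrevocable placement, the farthest-point rule guarantees the ratio $1/2$ in any compact metric space [5], and [1] shows that this is its exact ratio on the circle. The optimal asymptotic ratio on the circle is $1/\ln4$, by a theorem of de Bruijn and Erdős [6]. Chen, Li and Li [7] obtained the same constant for online dispersion in a segment. For a square, they placed the optimal ratio over all $n$ between $1/1.591$ and $1/1.183$. Greedy sequences for energies on spheres are studied in [8, 9].

Bounded recourse is a standard relaxation of online problems; see [10]. The closest earlier result is due to Friedman, Psomas and Vardi [11]. They divide one homogeneous resource among arriving agents, disturbing at most $d$ agents per arrival, and find the optimal fairness ratio $((d+1)\ln\frac{d+1}{d})^{-1}$. Our constant $\theta_k$ below is theirs for $d=k+1$. Their model has no geometry. On the sphere, moving one point changes several cells, while turning free area into room for a new point may require moving many points. Neither of their bounds transfers directly.

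We use logarithmically staggered scales as in [6, 11], similar sublattices of the triangular lattice (see [12]), the idea of making an online algorithm lazy [13], and local lattice charts of the kind used in crystallization proofs [14]. To the best of our knowledge, no optimal ratio was known on $S^2$ for any finite $k$.

### 1.3. Our contribution and organization

An integer is *Löschian* if it equals $x^2+xy+y^2$ for some integers $x,y$. Call $k\ge1$ *admissible* if $k+1$ and $k+2$ are both Löschian. Every $k=3j^2-1$ with $j\ge1$ is admissible. Put
$$\theta_k=\Big((k+2)\ln\frac{k+2}{k+1}\Big)^{-1}.$$

**Theorem 1.1.** *There is $k_0$ such that, for every integer $k\ge k_0$,*
$$\varphi_k^2=\theta_k\quad\text{if $k$ is admissible},\qquad \theta_{k-1}\le\varphi_k^2<\theta_k\quad\text{otherwise}.$$
*The upper bounds remain valid under the weaker assumption $\sum_{i<n}|X_i\setminus X_{i+1}|\le kn+o(n)$.*

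The optimal scheme repeatedly replaces a triangular lattice by a denser, rotated one. The rotation makes the two lattices share a sublattice, whose points need not be moved. The upper bound assumes no lattice structure, and most of the work is to show that no irregular strategy saves more.

Section 2 gives the algorithm. Section 3 proves the upper bound. Section 4 applies the result to the selection of training points, and Section 5 concludes.

Throughout, $\mathbb R^2=\mathbb C$ and $\omega=e^{2\pi i/3}$. The squared distances in the triangular lattice $\mathbb Z[\omega]$ are the Löschian numbers. We write $|\cdot|$ for length, area or cardinality, and $A\lesssim B$ for $A\le CB$. Constants are absolute unless stated otherwise.

## 2. Online distributing the points with recourse

For $\epsilon>0$, all but a fraction $\epsilon$ of $S^2$ can be covered by finitely many disjoint, arbitrarily small closed *patches*, each $(1+\epsilon)$-bi-Lipschitz to a flat square. We identify each patch with its square.

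**Algorithm 1: a scheme with recourse $k\ge1$**

1. If $k$ is admissible, choose $\xi,\zeta\in\mathbb Z[\omega]$ with $|\xi|^2=k+1$ and $|\zeta|^2=k+2$, and set $\gamma=\xi/\zeta$. Otherwise set $\gamma=\sqrt{k/(k+1)}$. Let $q=|\gamma|^{-2}$.
2. Input $\epsilon$ and an integer $M$. Set one patch aside as a reserve. Divide the others into $M$ groups, each of area $(1+O(\epsilon))4\pi/M$.
3. For $h=jM+i$ with $0\le i<M$, let $\Lambda_h=q^{-i/(2M)}\gamma^j\mathbb Z[\omega]$, which has spacing $d_h=q^{-h/(2M)}$. Take $h_0$ large. For $h_0-M<h\le h_0$, fill group $h\bmod M$ with $\Lambda_h$.
4. For $h>h_0$ perform the following stage, adding or deleting one point at a time.
   - (a) Refine the reserve to the dyadic square grid with spacing in $[d_h,2d_h)$.
   - (b) Sweep a parameter $\sigma$ across each square of group $h\bmod M$. Keep the points of $\Lambda_h$ with abscissa less than $\sigma$, the points of $\Lambda_{h-M}$ with abscissa greater than $\sigma+d_h$, and all common points.
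5. Let $Z_n$ be the set just after the $kn$-th deletion. For large $n$, output an $n$-point set $X_n$ with $X_{n-1}\cap Z_n\subset X_n\subset Z_n$. Use nested subsets of the first such set for smaller $n$.

**Theorem 2.1.** *For every $k\ge1$ we have $\varphi_k^2\ge\theta_{k-1}$. If $k$ is admissible, then $\varphi_k^2\ge\theta_k$.*

*Proof.* Suppose that $k$ is admissible. The lattice $\xi\Lambda_{h-M}=\zeta\Lambda_h$ has index $k+1$ in $\Lambda_{h-M}$ and index $k+2$ in $\Lambda_h$. These indices are coprime, so it is the intersection of the two lattices. For every $k+1$ old points, the sweep therefore deletes $k$ and gains one. If $k$ is not admissible, the sweep gains one point for every $k$ old points. We may delete all of them, reinserting any common ones.

Each stage has counting error $O(1/d_h)$, where constants may depend on $k,\epsilon,M$. Thus, when there are $z$ points outside the reserve, there have been $kz+O(\sqrt z)$ deletions. So $Z_n$ has $n+O(\sqrt n)$ points outside the reserve, and at least $cn$ points inside it for some $c>0$. Hence Step 5 is possible, and $|X_n\setminus X_{n+1}|\le k$.

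During stage $h$, the minimum distance is at least $d_h/(1+\epsilon)$. The number of points outside the reserve is at least
$$(1-C\epsilon)\,\frac{8\pi}{\sqrt3\,d_h^2}\cdot\frac1M\sum_{l=1}^Mq^{-l/M}-O(1/d_h),$$
with $C$ absolute. By (1.1), letting $\epsilon\to0$ and $M\to\infty$ gives $\varphi_k^2\ge(1-1/q)/\ln q$. This equals $\theta_k$ in the admissible case and $\theta_{k-1}$ otherwise. □

## 3. The optimal ratio between online solution and the offline optimum

### 3.1. Reduction to a planar inequality

Put
$$D(t)=e^{-t/2},\qquad a(t)=\tfrac{\sqrt3}{2}D(t)^2,\qquad \lambda=e^\delta-1-\delta .$$
A *history* on a flat square torus $\mathbb T$ is a right-continuous family $X(t)$, $0\le t\le H$, with finitely many changes, such that $X(t)$ is $D(t)$-separated. A point that is removed and later returns counts as a new point. Let $t_p$ be the birth time of $p$, with $t_p=0$ for initial points. Its *age* is $t-t_p$.

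**Theorem 3.1.** *Let $\delta>0$ be sufficiently small and let $\mathbb T$ have side at least $1/\delta$. Every history satisfies*
$$(1+\delta+\kappa)\int_0^H|X(t)|\,a(t)\,dt\le(H+1)|\mathbb T|+\lambda\sum_pa(t_p)\tag{3.1}$$
*with $\kappa=0$. If $e^\delta=\frac{k+2}{k+1}$ for a non-admissible integer $k$, then (3.1) holds with some $\kappa=\kappa(k)>0$.*

*Proof of Theorem 1.1 from Theorem 3.1.* Let $e^\delta=\frac{k+2}{k+1}$, and take a scheme whose squared asymptotic ratio exceeds $\theta>0$. Fix $H$ and a family of patches. For large $n_0$, put $X(t)=X_{\lfloor n_0e^t\rfloor}$ and rescale the sphere to area $A=n_0a(0)/\theta$. By (1.1), $X(t)$ is $D(t)$-separated, and $|X(t)|a(t)=(\theta+o(1))A$.

At most $(k+1+o(1))n$ points are placed in the first $n$ steps. Summation by parts gives
$$\sum_p a(t_p)\le(k+1+o(1))\,\theta A(H+1).$$
By separation, the points outside the patches contribute $O(\epsilon A)$ to $|X(t)|a(t)$. Dilate each square by $1+\epsilon$, add a margin of width $1$, and make it a torus. Sum (3.1) over these tori, and let $n_0\to\infty$, $\epsilon\to0$, $H\to\infty$. We obtain
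$$(1+\delta+\kappa)\theta\le1+(k+1)\lambda\theta .$$
Since $(k+1)\lambda=1-(k+1)\delta$, this says $\theta\le1/((k+2)\delta+\kappa)$. Theorem 2.1 supplies the lower bounds. □

The rest of this section proves Theorem 3.1. Call a history *lazy* if all its changes are made by successive *exchanges*. An exchange at time $t$ adds more points than it removes, and its added and removed points together are connected by steps shorter than $D(t)$.

**Lemma 3.2.** *It suffices to prove (3.1) for lazy histories.*

*Proof.* Given $X$, start with $Y(0)=X(0)$. At a jump time $t$, look for a set $A\subset X(t)\setminus Y$ such that fewer than $|A|$ points of $Y$ are at distance less than $D(t)$ from $A$. Choose $A$ minimal, and replace those points by $A$. Minimality makes this an exchange. Repeat until no such set exists.

Testing $A=X(t)\setminus Y(t)$ gives $|Y(t)|\ge|X(t)|$. A point is never removed from $Y$ while it belongs to $X$. So each birth in $X$ causes at most one birth in $Y$, at the same or a later time. Since $a$ decreases, (3.1) for $Y$ implies (3.1) for $X$. □

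From now on the history is lazy. We may also assume that it is nonempty. Starting $Y$ with one point costs $\lambda a(0)$, which is absorbed in the error $O(\delta^2|\mathbb T|)$ at the end of the proof.

### 3.2. Slack, loss and irregularity

We use a classical fact [3]. In a $D$-separated planar set, the part of a Voronoi cell within $D/\sqrt3$ of its centre has area at least $\frac{\sqrt3}2D^2$, with equality only for the regular hexagon. Thus the *slack*
$$s_p(t)=\ln\big(|V_p(t)|/a(t)\big)$$
of a point $p$ with cell $V_p(t)$ is nonnegative.

By compactness, if $s_p$ is small, then $p$ has six Voronoi neighbours forming a nearly regular hexagon. These seven points are the *wheel* of $p$. Write its twelve edge lengths as $D(1+e)$, where $e\ge0$. Expanding the cell area and the angle sum at $p$ gives
$$s_p=\tfrac13\sum_{\rm spokes}e+O(\max e^2),\qquad \sum_{\rm rim}e=\sum_{\rm spokes}e+O(\max e^2).\tag{3.2}$$
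In particular, $\max e\lesssim s_p$.

Call $p$ *active* when $s_p\le100\delta$. Define two clocks.

- $\alpha_p(t)$ is the time since $p$ first became active, truncated at $\delta$. It is $0$ before that moment.
- If $p$ is active, $\beta_p(t)$ is the minimum of $\alpha_p(t)$ and the ages of its six neighbours. Otherwise $\beta_p(t)=\alpha_p(t)$.

The wheel of an active point was present at time $t-\beta_p$, so it is $D(t-\beta_p)$-separated. For an inactive point, $\beta_p\le s_p/100$. In both cases $I_p:=s_p-\beta_p\ge0$, and, if $s_p$ is small,
$$\text{every edge of the wheel has length }D(t-\beta_p)(1+O(I_p)).\tag{3.3}$$

Put $\iota(y,t)=1-e^{-I_p(t)}$ for $y\in V_p(t)$, and $g_p=\frac12(\delta-\text{lifetime of }p)_+^2$. The *loss* of $p$ and the total *irregularity* are
$$L_p(t)=a(t)(e^{\alpha_p}-e^{\beta_p}),\qquad \mathcal E=\int_0^H\!\!\int_{\mathbb T}\iota\,dy\,dt+\sum_pa(t_p)g_p .$$
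For an active point,
$$e^\delta a-|V_p|=a(e^\delta-e^{\alpha_p})+L_p-\int_{V_p}\iota .$$
The first term on the right integrates over the active times to at most $a(t_p)(\lambda-g_p)$. For an inactive point, convexity gives $e^\delta a-|V_p|\le-0.99\int_{V_p}\iota$. Summing, we obtain
$$e^\delta\int_0^H|X|a\,dt\le H|\mathbb T|+\lambda\sum_pa(t_p)-0.99\,\mathcal E+\int_0^H\sum_pL_p\,dt.\tag{3.4}$$
It remains to bound the loss.

A *box* consists of a centre $x$, a radius $r$ and a base time $t_0\in[50\delta,H-50\delta]$. When working in a box, we rescale and shift time so that $t_0=0$ and $D(0)=1$. We write $B_r=B(x,r)$ and put
$$N(t)=\int_{B_r}\iota(y,t)\,dy,\qquad E=E(x,r,t_0)=\int_{-20\delta}^{20\delta}N(t)\,dt+\sum g_p .$$
The sum is over the points of $B_r$ present at some time in $[-20\delta,20\delta]$. If the cylinders $B_r\times[-20\delta,20\delta]$ of a family of boxes have bounded overlap, then in the original units
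$$\sum_i a(t_i)E(x_i,r,t_i)\lesssim\mathcal E.\tag{3.5}$$

Let $r_1$ be a large absolute power of two, and let $r_*$ be a power of two between $100\delta^{-1/2}$ and $200\delta^{-1/2}$. A point $p$ is *tame* at time $t$ if
$$E(p,r,t)\le r^{0.01}\delta^2\tag{3.6}$$
for some power of two $r\in[r_1,r_*]$. Otherwise it is *wild*. We will show that the tame loss essentially comes from common points of two lattices, and that the wild loss is smaller than $0.9\,\mathcal E$.

### 3.3. Local geometry

We need three results from analysis. Their constants do not depend on the size of the disc.

**(A1)** Suppose that $\psi$ is continuous and piecewise affine on a disc, and that $\nabla\psi$ has total variation $V$. Then some affine map $\psi_0$ satisfies $\|\nabla\psi-\nabla\psi_0\|_2+\|\psi-\psi_0\|_\infty\lesssim V$ [15].

**(A2)** If $f$ is bounded and compactly supported, then $g=f*\frac1{\pi z}$ satisfies $\bar\partial g=f$ and $|\{|\partial g|>\sigma\}|\lesssim\|f\|_1/\sigma$ [16].

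**(A3)** Suppose that the symmetric gradient $\nabla^su$ of an integrable vector field on a disc is a measure of mass $V$. After subtracting an infinitesimal rigid motion, $\|u\|_2\lesssim V$. Sequences so normalized, with $V$ bounded, are precompact in $L^1$ [17]. If $\mathsf e$ is the density of the absolutely continuous part of $\nabla^su$, then for almost every $y$ the mean of
$$\frac{|\langle u(z)-u(y)-\mathsf e(y)(z-y),\,z-y\rangle|}{|z-y|^2}$$
over $z\in B(y,\sigma)$ tends to $0$ with $\sigma$ [18].

Suppose that $r$ is large and $N=N(t)$ is below a small absolute constant. Every cell contains a disc of radius $D/2$, so $\sum_{p\in B_{r-1}}I_p\lesssim N$. An empty disc of radius $2$ centred in $B_{r-1}$ would give $N\gtrsim1$. Hence the wheels triangulate $B_{r-10}$, and the covering radius there is less than $0.6$.

All degrees are six and the disc is simply connected. So there is an orientation-preserving *chart* $\psi$ which maps each triangle affinely onto a unit triangle of $\mathbb Z[\omega]$. On the wheel of $p$, (3.3) gives
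$$|\bar\partial\psi|\lesssim I_p,\qquad|\partial\psi|=e^{(t-\beta_p)/2}(1+O(I_p)),\tag{3.7}$$
and the jumps of $\nabla\psi$ are $O(I_p)$. Thus $\nabla\psi$ has total variation $O(N)$.

**Lemma 3.3.** *In this situation the following hold.*

*(a) There is a triangular lattice, of spacing $D(b)$ say, such that all points of $X(t)\cap B_{r/2}$ are within $O(N)$ of it, and*
$$\sum_{p\in B_{r/2}}\big[(\beta_p-t+b)^2+(s_p-t+b)^2\big]\lesssim N^2 .$$

*(b) Let $r=KR$ with $K\ge100$, let $N\le\delta R^2$, and let $\delta$ be small in terms of $K,R$. There is $b$ such that $\beta_p=t-b+O(\delta/K)$ for all but $O(KN/\delta)$ points of $X(t)\cap B_{10R}$. For all points $p,q$ of this set,*
$$|\psi(p)-\psi(q)|=|p-q|\big(1+b/2+O(\delta/K)\big)+O(\Gamma_p+\Gamma_q),$$
*where $\Gamma_p\ge0$ and $\sum_{p\in J}\Gamma_p\lesssim N\sqrt{|J|}$ for every subset $J$.*

*Proof.* (a) Apply (A1). Since $\|\bar\partial\psi\|_2\lesssim N$, the anticonformal part of $\nabla\psi_0$ is $O(N/r)$. We may therefore take $\psi_0$ to be a similarity. Use the lattice $\psi_0^{-1}(\mathbb Z[\omega])$ and (3.7).

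(b) After a rotation, $\psi=z+u$ with $|\nabla u|\lesssim\delta+N$. On the wheel of $p$,
$$\operatorname{Re}\partial u=(t-\beta_p)/2+O(I_p)+o(\delta).$$
Write $u=h+g$ on $B_{r/2}$, where $g$ is given by (A2) for $f=1_{B_{r/2}}\bar\partial u$ and $h$ is holomorphic. Averaging against a smooth radial bump of radius $r/8$ gives $|\operatorname{Re}h'|\lesssim\delta+N/r^2\lesssim\delta$ on $B_{r/4}$. Hence $h'=h'(x)+O(\delta/K)$ on $B_{10R}$.

Put $b=2\operatorname{Re}h'(x)$. The first claim follows from (A2) and $\sum I_p\lesssim N$. The second follows from $|g(p)|\lesssim\Gamma_p:=\sum_qI_q/(1+|p-q|)$ and separation. □

**Lemma 3.4.** *Let two triangular lattices have spacings $D(b_0),D(b_1)$, where $|b_i|\le30\delta$ and $b_1-b_0\ge\delta/100$. Suppose that two points at distance $\ell\ge1/2$ are each within $\mu\le\delta^{0.9}$ of both lattices. Then $\ell=\sqrt{m_i}\,D(b_i)+O(\mu)$ with Löschian $m_0,m_1$. Moreover, either $\ell\lesssim\mu/\delta$, or*
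$$m_0<m_1\quad\text{and}\quad\ell^2(e^{b_1}-e^{b_0})\ge1-O(\ell\mu).$$
*For $\mu\ge\delta$, at most $O(\mu^2/\delta^2)$ points of $X(t)\cap B_{r_*}$ are within $\mu$ of both lattices.*

*Proof.* The first claim is immediate. If $m_1\le m_0$, subtraction gives $\ell\delta\lesssim\mu$. Otherwise use $m_1-m_0\ge1$. In particular, the points in question form $O(1)$ clusters of diameter $O(\mu/\delta)$ in $B_{r_*}$. □

### 3.4. The loss at tame points

**Lemma 3.5.** *Suppose that $r_1\le r\le r_*$ and $E\le r^{0.01}\delta^2$. Put $\eta=r^{-0.1}E/\delta$. Then $[-10\delta,10\delta]$ is covered by consecutive intervals of two kinds: epochs, of length between $0.6\delta$ and $1.1\delta$, on which $X(t)\cap B_{r/4}$ is constant, and gaps between them, of length at most $\eta$.*

*Let $\tau_0<\tau_1$ in $[-5\delta,5\delta]$ be the starts of consecutive epochs. Call the points belonging to both epochs survivors.*

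*(i) For all $p\in B_{r/5}$, $s_p(\tau_0)\lesssim E/\delta$.*

*(ii) There are $b_i=\tau_i+O(\eta)$ such that the distance $\ell$ between any two survivors in $B_{r/8}$ is $\sqrt{m_i}\,D(b_i)+O(E/\delta)$, with Löschian $m_0<m_1$. Consequently,*
$$\ell^2\ge\frac{1-O(\eta/\delta)}{e^{\tau_1}-e^{\tau_0}}.\tag{3.8}$$

*(iii) The total loss in $B_{r/16}\times[-\delta,\delta]$ is $O(r^{-0.08}E)$, if we omit the loss of each point during the epochs that it enters as a survivor.*

*Proof.* Call $t$ *calm* if $N(t)\le r^{0.1}\delta$. The other times have measure at most $\eta\le r^{-0.09}\delta$. At a calm time, let $b(t)$ be given by Lemma 3.3(a). Then $t-b(t)$ is within $O(r^{-0.9}\delta)$ of $[0,\delta]$. Note also that only $O(r^{0.01})$ points in the box live less than $0.9\delta$.

*Step 1: lifetimes.* Let $t$ be calm and put $b=b(t)$. By Lemma 3.3(a), all but $O(r^{0.2})$ points of $X(t)\cap B_{r/2}$ were born by time $b+0.1\delta$. Choose a calm time in $[b-0.1\delta,b-0.05\delta]$. By Lemma 3.4, only $O(r^{0.2})$ of these points were present then. Hence all but $O(r^{0.2})$ of them are present throughout
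$$[\,b+0.1\delta,\ b+0.8\delta\,).\tag{3.9}$$

*Step 2: absence of changes.* Let $t<t'$ be calm, with $|b(t)-b(t')|\le\delta/2$. We claim that nothing changes in $B_{r/4}$ during $(t,t']$.

The two intervals (3.9) share a calm time $t''$. In $B_{r/2}$, both $X(t)\setminus X(t'')$ and $X(t')\setminus X(t'')$ have $O(r^{0.2})$ points. Each point of $X(t'')\setminus X(t')$ is within $0.6$ of a point of $X(t')\setminus X(t'')$. So only $O(r^{0.2})$ points of $X(t)\cap B_{0.4r}$ are removed by time $t'$.

A point born in $B_{r/3}$ during $(t,t']$ is within $0.6$ of one of these removed points. Near each removed point there are $O(1)$ such births with lifetime at least $0.9\delta$. Thus $O(r^{0.2})$ points in $B_{r/3}$ are added or removed in total.

Link two changed points if their distance is at most $2$. A component meeting $B_{r/4}$ has $O(r^{0.2})$ members. It is a union of exchanges, so it increases the number of points. Let $U$ consist of the points of $X(t)$ within distance $10$ of this component. Perform only the changes in the component. The result is $D(t')$-separated, and the cells of $U$ are replaced by at least $|U|+1$ cells with the same union. Therefore
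$$(|U|+1)a(t')\le|U|e^\delta a(t)+N(t).$$
This is impossible, since $|U|\delta$ and $N(t)$ are small. The claim follows.

*Step 3: epochs.* Define an epoch to be a maximal interval which contains a calm time and on which $X\cap B_{r/4}$ is constant. Gaps contain no calm time, so they have length at most $\eta$.

By Step 1 and Lemma 3.4, every calm $t''$ in (3.9) has $|b(t'')-b|\le\delta/100$. By Step 2 it lies in the epoch of $t$. So epochs have length at least $0.6\delta$. Slack grows at rate $1$ during an epoch, while $\beta_p\le\delta$. So their length is at most $1.1\delta$.

In each epoch choose a time $t$ with $N(t)\le2E/\delta$. Assign to the epoch the lattice and the value $b$ of that time. For consecutive epochs, these values $b_0,b_1$ differ by more than $\delta/2$. By Lemma 3.4 there are $O(r^{0.02})$ survivors.

Let the epoch start at $\tau$. All its inner points have $s_p(t)\ge t-\tau$. Those which did not survive from the preceding epoch have $\beta_p(t)\le t-\tau+\eta$. Lemma 3.3(a) now gives $b=\tau+O(\eta)$. Since $s_p(\tau)=s_p(t)-(t-\tau)$, it also gives (i).

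*Step 4: separation of survivors.* By Lemma 3.4, to prove (ii) it suffices to exclude two survivors at distance $\ell\lesssim r^{0.01}$. Consider the disc of radius $\rho=r^{0.05}$ about one of them, at time $\tau=\tau_0$ or $\tau_1$. With $t$ as in Step 3, we have $s_p(\tau)\le I_p(t)+\eta$, except at $O(r^{0.02})$ points, where $s_p(\tau)\le I_p(t)+\delta$. So the total elongation of the edges in this disc, relative to $D(\tau)$, is
$$S\lesssim r^{0.02}\delta+\rho^2\eta\lesssim r^{0.02}\delta .$$

Fix a point within $\rho/2$ of the centre, and consider the lattice hexagons about it with radii between $\rho/8$ and $\rho/4$. Their rims are disjoint, so one rim has total elongation $O(S/\rho)$. Edge directions vary by $O(S)$. Hence each spoke and each side of this hexagon differs in length from its chord by $O(\rho S^2)$.

By the second formula in (3.2), the total elongation of the six spokes is $O(S/\rho+\rho S^2)$. All elongations are nonnegative. Thus every edge near the survivors has length $D(\tau)+O(r^{-0.03}\delta)$, and so
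$$\ell=\sqrt{m_i}\,D(\tau_i)+O(\ell^2r^{-0.03}\delta)=\sqrt{m_i}\,D(\tau_i)+O(r^{-0.01}\delta),\qquad i=0,1.$$
Since $\ell^2\delta$ is small, $m_0=m_1$. This contradicts $\tau_1-\tau_0\ge0.6\delta$, and (ii) follows.

*Step 5: the remaining loss.* A point has no loss if its wheel is the same whenever it is active. So a point with positive loss is of one of three kinds:

- It is a survivor. There are $O(r^{0.02})$ of these.
- It belongs to no epoch, or it has had a neighbour belonging to no epoch while active. There are $O(r^{0.01})$ of these.
- During a gap, it is active and belongs to a wheel triangle with two vertices from one adjacent epoch and the third from the other.

In the last case, the triangle is equilateral up to $O(\delta)$. Its third vertex is therefore within $O(r^{0.01}\delta)$ of both lattices. By Lemma 3.4, there are $O(r^{0.02})$ points of this kind as well.

Each of these points loses $O(\delta\eta)$ in the gaps. In an epoch that it does not enter as a survivor, it has $\alpha_p-\beta_p\le\eta$ and again loses $O(\delta\eta)$. The total is $O(r^{0.02}\delta\eta)=O(r^{-0.08}E)$. □

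**Proposition 3.6.** *If $r_1$ is large and $\delta$ is small, then, with $\kappa$ as in Theorem 3.1,*
$$\int\sum_{p\ \rm tame}L_p\,dt\le(\lambda-\kappa)\int_0^H|X|a\,dt+0.05\,\mathcal E .$$

*Proof.* Assign to each tame pair $(p,t)$ the largest permitted radius $r$ satisfying (3.6). For each $r$, greedily select boxes centred at such pairs so that the sets $B_{r/16}\times[-\delta,\delta]$ cover all of them. Even with doubled radii, these boxes have bounded overlap. By (3.5), the losses in Lemma 3.5(iii) sum to $O(r_1^{-0.08}\mathcal E)$.

An *event* is a survivor $p\in B_{r/16}$ together with its wheel in an epoch meeting $[-\delta,\delta]$ which it enters as a survivor. Let this epoch start at $\tau_1$, and the preceding one at $\tau_0$. By (3.8), a box has $O(1)$ events, and the neighbours of $p$ are not survivors. So the wheel was completed at a time $\tau\in[\tau_1-\eta,\tau_1]$. The entire loss of $p$ while it has this wheel is at most
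$$\int_\tau^{\tau+\delta}a(t)(e^\delta-e^{t-\tau})\,dt=\lambda a(\tau).$$
Assign each event to just one box in which it occurs. If $r<r_*$, maximality gives $\lambda\lesssim r^{-0.01}E(x,2r,t_0)$. By (3.5), these events contribute $O(r_1^{-0.01}\mathcal E)$.

Now let $r=r_*$. Let $\ell_0^2$ be the right side of (3.8), so that $\ell_0\le2\delta^{-1/2}$. Take the Voronoi cell of $p$ among the survivors in $B_{r/8}$, truncated at radius $\ell_0/\sqrt3$. Its area is at least $\frac{\sqrt3}2\ell_0^2$. Its product with the epoch starting at $\tau_0$ is the *prism* of the event.

Prisms of different events have disjoint interiors. Indeed, suppose that the prisms of $p$ and $p'$ meet at time $t$. Each point lies in the ball $B_{r/8}$ of the other's box. The wheel of $p'$ at time $t$ persists until $\tau_1-\eta$, and it is gone by the corresponding time $\tau_1'$. Together with the symmetric statement, this gives $|\tau_1-\tau_1'|\le\max(\eta,\eta')$. Thus the following epochs overlap, and each point is a survivor in the other's box. If $p=p'$, the events coincide. Otherwise the bisector of $p,p'$ separates the prisms.

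Give space-time the density $e^{-s_q(t)}$ on $V_q(t)$. Its total mass is $\int|X|a\,dt$. By Lemma 3.5(i), the density in a prism is at least $e^{-(t-\tau_0)}(1-O(E/\delta))$. So the mass $P$ of the prism satisfies
$$P\ge\tfrac{\sqrt3}2\,\ell_0^2\,(1-e^{\tau_0-\tau_1})(1-O(\eta/\delta))\ge a(\tau_1)(1-O(\eta/\delta)).$$
Therefore
$$\lambda a(\tau)\le\lambda P+O(r^{-0.1}E).\tag{3.10}$$
Summing over the events proves the proposition with $\kappa=0$.

Finally, let $e^\delta=\frac{k+2}{k+1}$ with $k$ fixed and non-admissible. As $E\to0$, we have $\tau_1-\tau_0\to\delta$: shorter epochs contribute to the terms $g_p$, and longer ones contribute to $N$. Only finitely many pairs $(m_0,m_1)$ are possible in Lemma 3.5(ii). Hence, for $E$ below some $E_0(k)>0$, they satisfy $m_1/m_0=\frac{k+2}{k+1}$.

Since $k$ is not admissible, this forces $m_1\ge2(k+2)$. We may then use $\ell_0^2=\frac32(k+2)D(\tau_1)^2$, which gives $P\ge1.4\,a(\tau)$. If instead $E\ge E_0$, a sufficiently small multiple of $a(\tau)$ is absorbed in the error of (3.10). In both cases (3.10) holds with $\lambda P$ replaced by $(\lambda-\kappa)P$, for some $\kappa(k)>0$. □

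### 3.5. The loss at wild points

Let $\alpha_p^*$ be the largest age of a point within distance $2$ of $p$, truncated at $\delta$. The next lemma says that old points prevent their surroundings from being compressed.

**Lemma 3.7.** *For every $\varepsilon>0$ there is $\rho\ge1/\varepsilon$ such that the following holds for all sufficiently small $\delta$. If $Q$ is a square of side $\rho$, and $N$ refers to the concentric ball of radius $4\rho$, then*
$$\sum_{p\in X(t)\cap Q}(\alpha_p^*-s_p)\le\varepsilon\Big(\delta\rho^2+N(t)+\frac1\delta\int_{t-\delta}^tN\Big).$$

*Proof.* Otherwise there are counterexamples with $\rho\to\infty$ and $\delta\le\rho^{-100}$. Normalize $t=0$ and centre $Q$ at the origin. Constants in this proof may depend on $\varepsilon$. The left side is $O(\delta\rho^2)$, so $N(0)\lesssim\delta\rho^2$ and $\int_{-\delta}^0 N\lesssim\delta^2\rho^2$.

Fix $m=\lceil10/\varepsilon\rceil$. Put $t_0=0$, and for $1\le i\le m$ choose $t_i\in[-i\delta/m,-(i-1)\delta/m]$ with $N(t_i)\lesssim\delta\rho^2$. After a rigid motion, the chart at time $t_i$ is $z-u_i$, with $|\nabla u_i|\lesssim\delta\rho^2$. By (3.7), $\|\nabla^su_i\|_1\lesssim\delta\rho^2$. Its triangles have area at least $a(t_i)/2$, so
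$$\operatorname{div}u_i\ge-t_i-o(\delta).$$

Put $U_i(y)=u_i(\rho y)/(\delta\rho)$. By (A3), after subtracting infinitesimal rigid motions and passing to a subsequence, $U_i$ converges in $L^1(B_2)$ to a field $\bar U_i$. As measures, $\operatorname{div}\bar U_0\ge0$ and $\operatorname{div}\bar U_i\ge(i-1)/m$.

Let $p,q\in X(0)\cap X(t_i)\cap B_{2\rho}$. Their squared distances in the two charts are integers within $o(1)$ of $|p-q|^2$, so they are equal. For $W=U_0-U_i$, it follows uniformly that
$$\langle W(p/\rho)-W(q/\rho),\,(p-q)/\rho\rangle=o(1).\tag{3.11}$$

Let $O_i$ be the union of the discs of radius $1/(10\rho)$ about these points $p/\rho$. We may assume that $1_{O_i}$ has a weak-star limit $\chi_i$. Translations by $1/(100\rho)$ change $W$ by $o(1)$ in $L^1$. Since $W$ is affine on the triangles, this gives $\int|\nabla W|=o(\rho)$ on $B_1$. Thus (3.11) implies
$$\langle\bar W(y)-\bar W(z),y-z\rangle=0\quad\text{for almost all }y,z\in B_1\cap\{\chi_i>0\},$$
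where $\bar W=\bar U_0-\bar U_i$. Apply the last part of (A3) at density points of this set. The absolutely continuous part of $\nabla^s\bar W$ vanishes there. Hence that of $\operatorname{div}\bar U_0$ is at least $(i-1)/m$ on $\{\chi_i>0\}$.

Let $j(y)$ be the number of indices $i$ with $\chi_i(y)>0$. By (3.2), $s_p$ is the mean of $\operatorname{div}u_0$ over the wheel of $p$, up to $o(\delta)$. So the lower limit of the average of $s_p/\delta$ over $Q$ is at least the mean of $(j-1)/m$.

On the other hand, $m\alpha_p^*/\delta-1$ is at most the number of indices $i$ for which $X(0)\cap X(t_i)$ has a point within distance $2$ of $p$. For each $i$, such points $p$ have limiting relative density at most $\min(1,C\chi_i)$. So the upper limit of the average of $\alpha_p^*/\delta$ is at most the mean of $(j+1)/m$. The two bounds differ by $2/m\le\varepsilon/5$, while $Q$ contains $(2/\sqrt3+o(1))\rho^2$ points. This is a contradiction. □

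**Proposition 3.8.** *Fix $r_1$. For all sufficiently small $\delta$,*
$$\int\sum_{p\ \rm wild}L_p\,dt\le0.9\,\mathcal E .$$

*Proof.* Choose $K$ large in terms of $r_1$, put $\varepsilon=K^{-40}$, and take $\rho$ from Lemma 3.7. Choose a power of two $R\ge r_1$ with $R^{0.01}\ge\rho^2/\varepsilon$. Finally, take $\delta$ small in terms of all these parameters.

At a given time, call $q$ *marked* if it is inactive or lies within distance $3/2$ of a wild point. For marked $q$, let $m_q$ be the largest value of $\alpha_p$ within distance $3/2$. For unmarked $q$, let $m_q=\beta_q$.

A wild point $p$ with $\alpha_p>\beta_p$ has a neighbour $q$ of age $\beta_p$. Then $m_q-\alpha_q\ge\alpha_p-\beta_p$, and each $q$ is used at most six times. Writing $m_q-\beta_q=(m_q-\alpha_q)+(\alpha_q-\beta_q)$ for marked $q$, we obtain
$$\frac76\sum_{p\ \rm wild}(\alpha_p-\beta_p)\le\sum_q(m_q-\beta_q)=\sum_qI_q+\sum_q(m_q-s_q).\tag{3.12}$$

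Consider a box of radius $KR$, and put $F=N(0)+E/\delta$. Let $0\le w\le1$ be supported in $B_R$, with Lipschitz constant $O(1/R)$. We claim that, at time $0$,
$$\sum_qw(q)(m_q-s_q)\lesssim K^{-3}F+K^{-1/2}\delta\sum_{q\ \rm marked}w(q).\tag{3.13}$$

If $B_{2R}$ has no wild point, every term on the left is nonpositive. Otherwise $E\ge R^{0.01}\delta^2$, so $\delta\rho^2\le\varepsilon F$, and we may ignore errors $O(\delta\rho^2)$.

Cover $B_R$ by a grid of squares of side $\rho$. The weight varies by $O(\varepsilon)$ on a square, while $s_q\ge0$ and $\alpha_q^*\le\delta$. So Lemma 3.7 also holds with the weight $w$, up to a constant factor. If $F\ge K^{-20}\delta R^2$, summing it over the squares proves (3.13). Assume from now on that $F<K^{-20}\delta R^2$.

*Step 1: two earlier times.* Let $b$ be given by Lemma 3.3(b) at time $0$, and put $\sigma=K^{-1/2}\delta$. Choose
$$t_-\in[b-2\sigma,b-\sigma],\qquad t_+\in[b+\sigma,b+2\sigma],\qquad N(t_\pm)\le K^{1/2}F.$$
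If $b+2\sigma>0$, take $t_+=0$ instead. By Lemma 3.3(b), only $O(KF/\delta)$ points of $X(0)\cap B_{10R}$ are absent at time $t_+$.

*Step 2: sparse sets of old points.* Let $J=X(t_-)\cap X(0)\cap B_{2R}$. Form $J'\subset J$ by keeping $\min(|J\cap Q|,\lfloor\varepsilon\rho^2\rfloor)$ points in each grid square $Q$.

Apply Lemma 3.3(b) at time $t_-$. Since $\beta_p\ge0$, its parameter $b_-$ satisfies $b_-\le t_-+O(\delta/K)$. Hence $b-b_-\ge\sigma/2$. Two points of $J$ have the same integer squared distance in the two charts. Comparing the two distance formulas gives
$$\sigma|p-q|\lesssim\Gamma_p+\Gamma_q,\qquad\sum_{p\in J'}\Gamma_p\lesssim K^{1/2}F\sqrt{|J'|},$$
where $\Gamma$ is summed over the two times.

If $|J'|\ge\rho^2$, the average distance in $J'$ is $\gtrsim\sqrt{|J'|/\varepsilon}$. Summing over pairs gives $\delta|J'|\lesssim K\sqrt\varepsilon\,F$. In all cases,
$$\delta|J'|\lesssim K^{-19}F.\tag{3.14}$$

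*Step 3: comparison of times $t_+$ and $0$.* As $\delta\to0$, both configurations are within $o(1)$ of a unit triangular lattice on $B_{10R}$. They share most of their points, so the lattice can be taken to be the same. Match each $q\in X(0)$ with the point $q'\in X(t_+)$ at the same site. Extend $u(q)=q-q'$ affinely over the triangles.

The field $u$ vanishes except on $O(KF/\delta)$ triangles, a small fraction of $B_{5R}$. By (3.3), $\|\nabla^su\|_{L^1(B_{5R})}\lesssim KF$. Since $u$ vanishes on half of this disc, (A3) gives $\|u\|_2\lesssim KF$ without subtracting a rigid motion.

Linearize the cell areas by (3.2) and sum by parts. The six lattice directions at a point sum to zero, so only differences of $w$ remain. Up to $o(\delta)$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_qw(q)\big(s_q(0)-s_{q'}(t_+)+t_+\big)\Big|\lesssim\frac1R\sum_{q\in B_{2R}}|u(q)|\lesssim\frac{\sqrt{KF/\delta}}{R}\,KF\le K^{-8}F.\tag{3.15}$$

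*Step 4: the estimate at time $t_+$.* Put $y_q=m_q+t_+-s_{q'}(t_+)$. By (3.15), it remains to bound $\sum w(q)y_q$. We have two estimates.

First, $y_q\le\alpha^*_{q'}(t_+)-s_{q'}(t_+)$. So Lemma 3.7 applies on each square at time $t_+$.

Second, $y_q\le0$ for unmarked $q$. This is clear if $\beta_q\le-t_+$. Otherwise its wheel was already present at $t_+$, and $y_q=-I_q(0)$. For marked $q$, we have $y_q\le t_+-t_-\le4\sigma$ unless a point of $J$ is within distance $3/2$. In that case $y_q\le\delta$.

Use the first estimate on squares with more than $\varepsilon\rho^2$ points of $J$ within distance $2$, and the second on the others. This gives
$$\sum_qw(q)y_q\lesssim\sigma\sum_{q\ \rm marked}w(q)+\delta|J'|+\varepsilon K^{1/2}F .$$
Together with (3.14), this proves (3.13).

Now sum (3.13) over a partition of unity at scale $RD(t)$, multiply by $a(t)$, and integrate in time. The enlarged balls have overlap $O(K^2)$, so the first term contributes $O(\mathcal E/K)$. For the second term, note that
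$$\delta\cdot\#\{\text{inactive points}\}\le\sum_pI_p,\qquad\delta^2\cdot\#\{\text{wild points}\}\le\sum_pE(p,r_1,t).$$
The balls in the last sum have overlap $O(r_1^2)$. So the second term contributes $O(K^{-1/2}r_1^2\mathcal E)$. For large $K$, the two contributions total at most $0.01\,\mathcal E$.

Finally, $\int a\sum I_q\,dt\le\mathcal E$ and $L_p\le e^\delta a(\alpha_p-\beta_p)$. By (3.12), the wild loss is at most $\frac67\cdot1.01\,e^\delta\mathcal E\le0.9\,\mathcal E$. □

*Proof of Theorem 3.1.* The loss outside $[50\delta,H-50\delta]$ is $O(\delta^2|\mathbb T|)$. Insert Propositions 3.6 and 3.8 into (3.4). Since $0.05+0.9<0.99$, we obtain
$$(e^\delta-\lambda+\kappa)\int_0^H|X|a\,dt\le(H+O(\delta^2))|\mathbb T|+\lambda\sum_pa(t_p).$$
As $e^\delta-\lambda=1+\delta$, this is (3.1). □

## 4. Application to the training point selection problem

In the selection problem considered in [1], training points are added until a stopping test is met, so their final number is unknown. Suppose that each placement costs one function evaluation. A scheme with recourse $k$ uses at most $(k+1)n$ evaluations to reach $n$ points. Theorem 1.1 determines the cost of staying close to the optimal separation on $S^2$ at all large stopping times.

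**Corollary 4.1.** *As $k\to\infty$,*
$$\varphi_k=1-\frac1{4k}+O(k^{-2}).$$
*As $\epsilon\to0$, the least number of placements per step that achieves asymptotic ratio $1-\epsilon$ is $\frac1{4\epsilon}+O(1)$. This holds both in the worst case and on average over the steps.*

*Proof.* We have $\theta_k^{-1}=1+\frac1{2(k+2)}+O(k^{-2})$. So both $\sqrt{\theta_{k-1}}$ and $\sqrt{\theta_k}$ equal $1-\frac1{4k}+O(k^{-2})$. Theorem 1.1 gives the first claim in both models. The second follows because the optimal ratio is nondecreasing in the budget. □

## 5. Conclusions

For sufficiently large recourse $k$, we determined the optimal asymptotic ratio of the online Tammes problem on $S^2$ whenever $k+1$ and $k+2$ are Löschian. For the other large $k$, the same expression is a strict upper bound and is accurate to $O(k^{-2})$.

The proof uses compactness in Lemma 3.7 and gives no value of $k_0$. It does not determine $\varphi_k$ for small $k$, including the irrevocable case $k=0$. The first admissible value is $k=2$, where Algorithm 1 gives $\varphi_2\ge(4\ln\frac43)^{-1/2}>0.932$. Whether this is optimal remains open.
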